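\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\acc}{acc}

\title{Statistical Query Hardness of Semiautomata:\\ a Counting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting the final state of a semiautomaton is a basic model of learning a sequential computation. Giapitzakis, Fountoulakis, Nichani and Lee proved that this task is hard for Statistical Query algorithms under the uniform distribution, given $N$ states, $\Omega(N^3\ln N)$ letters and words of length $\Omega(N^2\ln N)$. Their proof uses the representation theory of $S_N\times S_N$ and matrix concentration. We give a short, self-contained proof that uses one second moment and one count. Assign an independent random permutation to each letter. If some letter occurs exactly once in a pair of words, that pair contributes nothing to the second moment of a query, and almost all short pairs have such a letter. The argument needs only $4N^2$ letters and words of length at least $2N$, and it rules out even weak learning.
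\end{abstract}

\section{Introduction}

We revisit the problem of learning an $N$-state semiautomaton in the Statistical Query (SQ) model. An example consists of a uniform word of length $T$ over an alphabet $\Sigma$ and a uniform initial state, and its label is the final state. The main theorem of \citet[Theorem~6.2]{GFNL} says that if $|\Sigma|=\Omega(N^3\ln N)$ and $T=\Omega(N^2\ln N)$, then the number of queries or the inverse tolerance of any learner is super-polynomial in $N$.

\textbf{Motivation: fixing the semiautomata vs.\ fixing the words.}
The original proof fixes two semiautomata and averages over the word. This leads to a random walk on $S_N\times S_N$. Fourier analysis reduces the walk to one representation, character ratios give the spectrum of its expected step, and the matrix Bernstein inequality transfers the spectral gap to all pairs among $N!$ random semiautomata. A multiclass SQ dimension theorem then gives the lower bound. We fix two words and average over the semiautomaton. None of those steps is then needed, because a single random permutation already makes the state exactly uniform.

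\textbf{Contributions.}
We show that if $T\ge k$ and $|\Sigma|\ge k^2$, then for a random permutation semiautomaton the value of any query differs from its value on random labels by at most $4N/k!$ in mean square (Lemma~\ref{lem:moment}). Markov's inequality turns this into a lower bound for learning (Theorem~\ref{thm:general}). The choice $k=2N$ gives the theorem of \citet{GFNL} under weaker hypotheses, in the quantitative form $q\ge N!\,\tau^2$ for $q$ queries of tolerance $\tau$ (Theorem~\ref{thm:main}). This is the whole proof, and it invokes no earlier SQ lower bound.

Two further features of the original result follow from the same computation, although the main proof does not use them. The SQ dimension is at least $N!$ (Corollary~\ref{cor:dim}). Hardness also persists when each letter acts as a transposition or the identity, and an alphabet of order $N^2\ln N$ is enough for this (Theorem~\ref{thm:swap}). We do not reprove the mixing-time estimates that \citet{GFNL} obtain for their particular family, since the hardness theorem does not require them.

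\textbf{Organization.}
Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the problem. The second moment is computed in Section~\ref{sec:construction} and applied in Section~\ref{sec:hardness}. The two additional results are proved in the appendices.

\section{Related work}
\label{sec:related}

\subsection{The Statistical Query model}
The model is due to \citet{Kearns}. The classical lower bounds exhibit many nearly uncorrelated concepts and let the oracle give answers that do not depend on the target \citep{BFJKMR,Szorenyi}. We use the same target-independent answers as \citet{GFNL}.

Bounding the variance of a query through pairs of inputs is also a known technique. \citet[Appendix~C]{CGKM} formulate it for almost pairwise independent function families, and point to a variant in \citet{BR}. Our second moment expansion and its use against adaptive learners follow this technique. The fact that a word with a letter occurring exactly once evaluates to a uniform group element is folklore. It is the simplest case of the fact that primitive words preserve measure; see \citet{Puder}. Our contribution is to combine these ideas for semiautomata and to make them work at every input length. A very long word typically has no letter that occurs only once, and inequality~\eqref{eq:prefix} below removes this obstacle.

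\subsection{Related results on automata}
The closest work is \citet{GFNL}, whose proof is the only earlier one of their theorem that we know. For automata with accepting states, SQ hardness follows from that of parity \citep{Kearns,BFJKMR}, and \citet{AEKR} embed parities into random automata by choosing the input distribution adversarially. \citet{Wang} prove an SQ lower bound for compositions in which hidden permutations alternate with permutations given in the input. Like that of \citet{GFNL}, our proof keeps the uniform distribution and embeds no hard language.

On the positive side, \citet{AC} and \citet{Cheng} give algorithms for automata whose letters act as random \emph{functions}. Our argument does not apply to that model, since it needs the transitions to preserve the uniform distribution on states. \citet{RHDSFK} study learning semiautomata from richer feedback, such as intermediate states.

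\section{Notation and preliminaries}
\label{sec:prelim}

Unless stated otherwise, words and states that appear under $\E$ or $\Prob$ are independent and uniform over their ranges.

\subsection{Semiautomata}
Fix a set $\Q$ of $N$ states and an alphabet $\Sigma$ of $m$ letters. A semiautomaton is a tuple $\delta=(\delta_a)_{a\in\Sigma}$ of maps $\delta_a:\Q\to\Q$. A word $w=a_1\cdots a_t$ acts by $\delta_w=\delta_{a_t}\circ\cdots\circ\delta_{a_1}$, and the empty word acts as the identity. We write $f_\delta(w,x)=\delta_w(x)$.

\subsection{The Statistical Query model}
\begin{definition}[Oracle and learner]
Let $f:\mathcal X\to\mathcal Y$ be a target and $D$ a distribution on $\mathcal X$. A \emph{query} is a function $h:\mathcal X\times\mathcal Y\to[-1,1]$, submitted with a positive tolerance. A \emph{valid oracle} answers with a number within that tolerance of $\E_{\xi\sim D}\,h(\xi,f(\xi))$. A \emph{$(q,\tau)$-learner} makes at most $q$ queries, each of tolerance at least $\tau$, and outputs a function $\hat f:\mathcal X\to\mathcal Y$.
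\end{definition}

The learner may be adaptive, randomized and computationally unbounded. We may assume that it respects its budget on every sequence of answers, by stopping it with an arbitrary output otherwise.

\section{The learning problem and random labels}
\label{sec:problem}

The concept class $\C$ contains $f_\delta$ for every semiautomaton $\delta$, and the input distribution $D_T$ is uniform on $\Sigma^T\times\Q$. The accuracy of a hypothesis is
\[
\acc_\delta(\hat f)=\Prob_{w,x}\bigl[\hat f(w,x)=\delta_w(x)\bigr].
\]
We compare the true value of a query $h$ with its value on a uniformly random label:
\[
v_\delta(h)=\E_{w,x}\,h(w,x,\delta_w(x)),
\qquad
v_0(h)=\E_{w,x,y}\,h(w,x,y).
\]
Accuracy is itself the value of a query. If $h_{\hat f}(w,x,y)$ is the indicator of $\hat f(w,x)=y$, then
\begin{equation}
\label{eq:acc}
v_\delta(h_{\hat f})-v_0(h_{\hat f})=\acc_\delta(\hat f)-\frac1N .
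\end{equation}

\section{Randomized construction of the hard target}
\label{sec:construction}

\begin{definition}[Random permutation semiautomaton]
\label{def:random}
Choose the maps $\delta_a$, $a\in\Sigma$, independently and uniformly among the permutations of $\Q$.
\end{definition}

A fixed query can barely tell this target from random labels.

\begin{lemma}[Second moment]
\label{lem:moment}
Let $k\ge1$ be an integer with $T\ge k$ and $m\ge k^2$, and let $\delta$ be a random permutation semiautomaton. Every query $h$ satisfies
\[
\E_\delta\bigl(v_\delta(h)-v_0(h)\bigr)^2\le\frac{4N}{k!}.
\]
\end{lemma}

\begin{proof}
Write $w=pu$, where $u$ consists of the last $k$ letters. For each prefix $p$ and initial state $x$, define the following quantities, suppressing their dependence on $(p,x)$:
\[
g(u,y)=h(pu,x,y)-\E_{y'}\,h(pu,x,y'),
\qquad
F_\delta(z)=\E_u\,g(u,\delta_u(z)).
\]
Then $|g|\le2$, $\E_y\,g(u,y)=0$ for every $u$, and $v_\delta(h)-v_0(h)=\E_{p,x}F_\delta(\delta_p(x))$. Since $\delta_p(x)$ is one of the $N$ states, Jensen's inequality gives
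\begin{equation}
\label{eq:prefix}
\bigl(v_\delta(h)-v_0(h)\bigr)^2\le\E_{p,x}\sum_{z\in\Q}F_\delta(z)^2 .
\end{equation}
It therefore suffices to show that $\E_\delta F_\delta(z)^2\le4/k!$ for all fixed $p,x,z$. With $u'$ an independent copy of $u$,
\begin{equation}
\label{eq:pair}
\E_\delta F_\delta(z)^2=\E_{u,u'}\,\E_\delta\bigl[g(u,\delta_u(z))\,g(u',\delta_{u'}(z))\bigr].
\end{equation}

Suppose that some letter $a$ occurs exactly once in the concatenation $uu'$, say in $u$. Condition on all $\delta_b$ with $b\ne a$. This fixes the second factor in~\eqref{eq:pair}, and $\delta_u(z)=\pi(\delta_a(z'))$ for a fixed permutation $\pi$ and a fixed state $z'$. Hence $\delta_u(z)$ is uniform, the first factor has mean zero, and the inner expectation vanishes.

For any other pair $(u,u')$ the inner expectation is at most $4$. In such a pair every letter that occurs does so at least twice, so all $2k$ positions are filled from some set of $k$ letters. This event has probability at most
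\begin{equation}
\label{eq:count}
\binom mk\Bigl(\frac km\Bigr)^{2k}\le\frac1{k!}\Bigl(\frac{k^2}{m}\Bigr)^{k}\le\frac1{k!},
\end{equation}
which proves the lemma.
\end{proof}

\section{Statistical Query hardness}
\label{sec:hardness}

We first bound the success probability of a learner for general $k$, and then choose $k$ to obtain the main theorem.

\subsection{A general bound}

\begin{theorem}[SQ lower bound]
\label{thm:general}
Let $k$ and $\delta$ be as in Lemma~\ref{lem:moment}, and let $\tau,\gamma>0$. There is a valid oracle for $f_\delta$ against which the output of every $(q,\tau)$-learner satisfies
\[
\Prob\Bigl[\acc_\delta(\hat f)>\frac1N+\gamma\Bigr]\le\frac{4N}{k!}\Bigl(\frac q{\tau^2}+\frac1{\gamma^2}\Bigr).
\]
The probability is over $\delta$ and the coins of the learner.
\end{theorem}

\begin{proof}
The oracle answers $v_0(h)$ if $|v_\delta(h)-v_0(h)|\le\tau$, and $v_\delta(h)$ otherwise. Fix the coins, and consider the run in which every query $h$ receives the answer $v_0(h)$. Its queries and its output $\hat f_0$ do not depend on $\delta$. By Lemma~\ref{lem:moment} and Markov's inequality, each of these queries has $|v_\delta(h)-v_0(h)|>\tau$ with probability at most $4N/(k!\,\tau^2)$. Likewise, by~\eqref{eq:acc}, we have $\acc_\delta(\hat f_0)>1/N+\gamma$ with probability at most $4N/(k!\,\gamma^2)$. If none of these events occurs, the actual run coincides with this run, and its output has accuracy at most $1/N+\gamma$. Take a union bound and average over the coins.
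\end{proof}

\subsection{The main theorem}

\begin{theorem}
\label{thm:main}
Let $N\ge3$, $|\Sigma|\ge4N^2$ and $T\ge2N$. Suppose that, for every target in $\C$ and every valid oracle, a $(q,\tau)$-learner attains accuracy greater than $2/N$ under $D_T$ with probability at least $2/3$. Then
\[
q\ge N!\,\tau^2 .
\]
In particular, if $|\Sigma|=\Omega(N^3\ln N)$ and $T=\Omega(N^2\ln N)$, then for every $c>0$, learning $\C$ under $D_T$ requires $\omega(N^c)$ queries or tolerance $o(N^{-c})$ in the worst case.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:general} with $k=2N$ and $\gamma=1/N$ gives
\[
\frac q{\tau^2}\ge\frac{(2N)!}{6N}-N^2\ge\frac{(2N-1)(2N-2)}{3}\,N!-N^2\ge N!.
\]
Thus $q\ge(N!)^{1/3}$ or $\tau\le(N!)^{-1/3}$. The last assertion follows because, whatever the implied constants, its hypotheses give $|\Sigma|\ge4N^2$ and $T\ge2N$ for all large $N$.
\end{proof}

For comparison, the bound of \citet{GFNL} is $q\ge\frac{(d-1)(d\tau^2-N)}{2d(N-1)}$ with $d=N!$, and its right-hand side is smaller than $N!\,\tau^2$.

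\subsection{Further consequences}

Following \citet{GFNL}, let $\chi(f,f')=\Prob_{D_T}[f=f']-1/N$. The \emph{SQ dimension} of $\C$ is the largest $d$ for which some $d$ concepts have pairwise $|\chi|\le1/d$. By~\eqref{eq:acc}, the correlation with a fixed concept is the deviation of a single query, so Lemma~\ref{lem:moment} controls it too. The details are in Appendix~\ref{app:dim}.

\begin{corollary}[SQ dimension]
\label{cor:dim}
Let $N\ge3$, $|\Sigma|\ge25N^2$ and $T\ge5N$. With probability at least $1-N^{-N}$, a family of $N!$ independent random permutation semiautomata has pairwise $|\chi|\le1/N!$. Hence the SQ dimension of $\C$ is at least $N!$.
\end{corollary}

The argument also adapts to transpositions. A letter that occurs once then shrinks the inner expectation in~\eqref{eq:pair} by the factor $1-2/N$, so we count how many such letters there are. This is done in Appendix~\ref{app:swap}.

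\begin{theorem}[Transpositions]
\label{thm:swap}
Let $N\ge4$, and let $k\ge1$ be an integer with $T\ge k$ and $|\Sigma|\ge16k$. Independently for each letter $a$, let $\delta_a$ exchange two independent uniform states, acting as the identity if they coincide. Then the conclusions of Lemma~\ref{lem:moment} and Theorem~\ref{thm:general} hold with $1/k!$ replaced by $e^{-2k/N}$. If $k\ge3N^2\ln N$, the conclusion of Corollary~\ref{cor:dim} also holds for these semiautomata.
\end{theorem}

Finally, the middle term of~\eqref{eq:count} determines which input lengths are hard for polynomial alphabets. This answers part of the question of \citet{GFNL} about other parameter regimes.

\begin{remark}
\label{rem:threshold}
Suppose $N^\alpha\le m\le N^\beta$ for constants $0<\alpha\le\beta$. If $T\to\infty$, however slowly, take $k=\min\{T,\lfloor\sqrt m\rfloor\}$. By~\eqref{eq:count} and $k!\ge(k/e)^k$, the factor $1/k!$ in Theorem~\ref{thm:general} may be replaced by $(e/\sqrt m)^k=N^{-\omega(1)}$, so learning is hard. If $T$ is bounded, query the indicators of all $N^2m^T$ triples $(w,x,y)$ with tolerance $1/(3Nm^T)$. Each has true value $0$ or $1/(Nm^T)$, so this recovers the target on $\Sigma^T\times\Q$ at polynomial cost.
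\end{remark}

\section{Conclusion and future work}

The SQ hardness of semiautomata follows from the fact that two short random words almost always contain a letter that occurs only once. The argument leaves two questions about random permutation semiautomata.
\begin{enumerate}
\item \textbf{Bounded alphabets:} The count~\eqref{eq:count} is useful only when the alphabet grows. Is the random target of Definition~\ref{def:random} hard over two letters at polynomial input lengths?
\item \textbf{Learning from examples:} Our bounds concern statistical queries. Can an efficient algorithm that sees individual examples learn this random target when $|\Sigma|=4N^2$ and $T=2N$?
\end{enumerate}

\appendix

\section{Proof of Corollary~\ref{cor:dim}}
\label{app:dim}

\begin{proof}
Let $d=N!$, and let $\eta=4N/(5N)!$ be the bound of Lemma~\ref{lem:moment} for $k=5N$. For independent draws $\delta,\delta'$, condition on $\delta'$ and apply~\eqref{eq:acc} with $\hat f=f_{\delta'}$. This gives $\E\,\chi(f_\delta,f_{\delta'})^2\le\eta$. By Markov's inequality and a union bound, some pair among $d$ draws has $|\chi|>1/d$ with probability at most
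\begin{equation}
\label{eq:union}
\binom d2d^2\eta\le\frac{(N!)^4\,\eta}{2}.
\end{equation}
Since $(5N)!\ge(4N)^N(4N)!\ge(4N)^N(N!)^4$, this is at most $2N/(4N)^N\le N^{-N}$. Outside this event the $d$ concepts are distinct, because equal concepts have $\chi=1-1/N>1/d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:swap}}
\label{app:swap}

The law of each $\delta_a$ is the random transposition measure of \citet{DS}. We need only its effect on one state.

\begin{proof}
Equations~\eqref{eq:prefix} and~\eqref{eq:pair} hold for any law of $\delta$, so we bound~\eqref{eq:pair} by $4e^{-2k/N}$. Put $\lambda=1-2/N$. The map $\delta_a$ sends a fixed state $z'$ to each other state with probability $2/N^2$. Thus the law of $\delta_a(z')$ is a mixture of the point mass at $z'$, with weight $\lambda$, and the uniform law. If $a$ occurs exactly once in $uu'$, say in $u$, the conditioning used in Lemma~\ref{lem:moment} now gives
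\[
\E_{\delta_a}\,g\bigl(u,\pi(\delta_a(z'))\bigr)=\lambda\,g\bigl(u,\pi(z')\bigr).
\]
Averaging over $\delta_a$ therefore replaces it by the identity and produces a factor $\lambda$. Do this in turn for each of the $S$ letters that occur exactly once in $uu'$. The inner expectation in~\eqref{eq:pair} is then at most $4\lambda^S\le4e^{-2S/N}$.

Let $R$ be the number of positions of $uu'$ that repeat an earlier letter. A letter of multiplicity $r\ge2$ contributes $r-1\ge r/2$ to $R$, so $S\ge2k-2R$. Given the earlier letters, each position is a repeat with probability at most $2k/m\le1/8$. Since $e^{4/N}\le1+8/N$ for $N\ge4$, revealing the letters one at a time gives
\[
\E\,e^{4R/N}\le(1+1/N)^{2k}\le e^{2k/N}.
\]
Hence~\eqref{eq:pair} is at most $4e^{-4k/N}\,\E\,e^{4R/N}\le4e^{-2k/N}$, as required.

The proof of Theorem~\ref{thm:general} uses only the second moment bound, so it applies unchanged. If $k\ge3N^2\ln N$, that bound is $\eta=4Ne^{-2k/N}\le4N\cdot N^{-6N}$, and~\eqref{eq:union} is at most $2N\cdot N^{-2N}\le N^{-N}$.
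\end{proof}

\end{document}
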